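\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Extremal oscillations for ties at a discrete maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $n$ players draws a score, independently, from the same unbounded distribution on the nonnegative integers. The probability that more than $k$ of them share the top score often oscillates as $n$ grows. We ask how far a good choice of the distribution can tame this oscillation, and show that for every fixed $k$ the geometric laws are extremal in two senses. First, among all distributions with $\limsup \PP(X>j)^{1/j}\le\gamma$, where $0<\gamma<1$, the geometric law of ratio $\gamma$ minimizes the upper limit of this probability, and the logarithmic average of every continuous increasing convex function of it. Second, with no assumption on the tail, the limit points fill an interval which contains that of some geometric law, the limiting ratios $0$ and $1$ being allowed. All such intervals in $[0,1]$ occur, and the minimal ones occur exactly when the tail ratio converges once negligible atoms are discarded. The results extend to the allocation models obtained by conditioning an aperiodic sample of finite variance on a typical value of its sum.
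\end{abstract}

\maketitle

\section{Introduction}
\subsection{Ties for the maximum}
Let $X_1,\dots,X_n$ be i.i.d.\ nonnegative integer random variables with distribution $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. It is assumed throughout that the tail $\F(j)=\PP(X_1>j)$ is positive for every $j$. Fix $k\ge1$ and consider
\[
t_n=\PP\bigl(X_{(n-k)}=X_{(n)}\bigr),
\]
the probability of at least $k$ ties for the maximum (set $t_n=0$ for $n\le k$).

For the geometric law of ratio $\gamma\in(0,1)$, that is $\F(j)=\gamma^{j+1}$, this probability has no limit \cite{BO,ESS,BSW,KP}. One has $t_n=\Phi_\gamma(n)+o(1)$, where
\[
\Phi_\gamma(\theta)=\sum_{j\in\Z}e^{-\theta\gamma^j}\sum_{i>k}\frac{\bigl((1-\gamma)\theta\gamma^j\bigr)^i}{i!}
\]
is periodic in $\ln\theta$. Write $I_\gamma=[A(\gamma),B(\gamma)]$ for the range of $\Phi_\gamma$. When $\F(j+1)/\F(j)\to0$, Ottolini \cite{O} describes the oscillation by means of
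\[
\Phi_0(\theta)=1-e^{-\theta}\sum_{i=1}^k\frac{\theta^i}{i!},\qquad\theta\ge0,
\]
whose range will be denoted by $I_0=[A(0),B(0)]$. For $k=1$ this is $[1-1/e,1]$. Finally, put $A(1)=B(1)=0$ and $I_1=\{0\}$.

Eisenberg, Stengle and Strang \cite{ESS} found subsequential limits of the probability of a tie when the ratio of consecutive masses converges. For general $F$ and $k=1$, Baryshnikov, Eisenberg and Stengle \cite{BES} proved that $t_n$ converges if and only if $\F(j+1)/\F(j)\to1$, and that the limit is then zero; see also \cite{AF}. Further results concern logarithmic averages \cite{M}, representations and approximations of the number of ties \cite{BG,D}, and minimization for a number of players known in advance \cite{ES}.

These works tell us when there is an oscillation, and what it looks like for a given $F$. Here $F$ is the unknown. Can the peaks of the oscillation be lowered, or its range narrowed, by choosing the masses irregularly, so that different atoms interfere destructively? The first result says that, for a given rate of decay of the tail, the peaks cannot be lowered.

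\begin{theorem}\label{optimal}
Let $\gamma\in(0,1)$, and suppose that
\begin{equation}\label{root}
\limsup_{j\to\infty}\F(j)^{1/j}\le\gamma .
\end{equation}
Then $\limsup_{n}t_n\ge B(\gamma)$. More generally, for every continuous, nondecreasing and convex $\Theta:[0,1]\to\R$,
\begin{equation}\label{convex}
\liminf_{n\to\infty}\frac1{\ln n}\sum_{m=1}^n\frac{\Theta(t_m)}{m}\ \ge\ \int_0^1\Theta\bigl(\Phi_\gamma(\gamma^x)\bigr)\,dx .
\end{equation}
Both bounds are attained by the geometric law of ratio $\gamma$.
\end{theorem}

\begin{remark}
Condition \eqref{root} is equivalent to $X_{(n)}\le(1+o(1))\log_{1/\gamma}n$ with high probability, so it is a budget for the winning score. Some budget is needed, since $t_n\to0$ for suitable heavy tails. For linear $\Theta$, inequality \eqref{convex} comes down to Jensen's inequality and does not see the oscillation. The content of the theorem lies in the other choices of $\Theta$.
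\end{remark}

The next two results make no assumption on the tail. Let $\Lambda(F)$ be the set of limit points of $t_n$, which is always an interval. Say that $F$ is \emph{of type} $\gamma\in[0,1]$ if there are integers $v_1<v_2<\cdots$ with
\begin{equation}\label{type}
\frac{\F(v_i)}{\F(v_i-1)}\to\gamma,\qquad\frac{\F(v_{i+1}-1)}{\F(v_i)}\to1 .
\end{equation}
For $v_i=i$ this is the hypothesis $\F(j+1)/\F(j)\to\gamma$ of \cite{O}. In general, atoms of negligible relative mass are allowed between the $v_i$'s.

\begin{theorem}\label{rigid}
For every $\gamma\in[0,1]$, the following are equivalent:
\begin{itemize}
\item $\Lambda(F)\subset I_\gamma$,
\item $\Lambda(F)=I_\gamma$,
\item $F$ is of type $\gamma$.
\end{itemize}
\end{theorem}

Thus the range of a geometric law cannot be narrowed, and two inequalities, for a single value of $k$, are enough to force \eqref{type}. This leads to the list of all possible ranges.

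\begin{theorem}\label{range}
The functions $A$ and $B$ are continuous and strictly decreasing on $[0,1]$. An interval $[a,b]\subset[0,1]$ equals $\Lambda(F)$ for some $F$ if and only if it contains $I_\gamma$ for some $\gamma\in[0,1]$, that is, if and only if
\[
a\le A\bigl(B^{-1}(b)\bigr).
\]
In this case $F$ can be chosen with all masses positive and all moments finite.
\end{theorem}

Since $I_\gamma$ is a point only for $\gamma=1$, the theorem of \cite{BES} is the case $k=1$, $a=b$ of Theorems \ref{rigid} and \ref{range}.

The proofs count sign changes, and borrow from approximation theory. Theorem \ref{optimal} follows the strategy used to prove that equidistant nodes are optimal for quadrature \cite{Mo,Z,N,B}, in which an extremal function is compared with its own translates. For $k=1$ the problem is close to those, since it concerns linear combinations of translates of one kernel. For $k\ge2$ this linear structure is lost, and a likelihood ratio argument takes its place. Theorem \ref{rigid} starts from the comparison method of Kolmogorov \cite{K} and H\"ormander \cite{H}, with a reduction to periodic functions in the spirit of Cavaretta \cite{C}. The method is applied to a class defined by a nonlinear constraint, and the case of equality is settled by convexity.

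\subsection{Allocations}
Let $(Y_1,\dots,Y_n)$ have the law of $(X_1,\dots,X_n)$ given $\sum X_i=b_n$. This is a random allocation of $b_n$ balls into $n$ boxes. It is multinomial if $F$ is Poisson, and a symmetric Dirichlet mixture of multinomials if $F$ is negative binomial.

\begin{theorem}\label{alloc}
Suppose that $F$ has mean $\mu$ and finite variance, that its support lies in no progression $a+q\Z$ with $q>1$, and that the integers $b_n$ satisfy $b_n=n\mu+O(\sqrt n)$. Then
\begin{equation}\label{merge}
\PP\bigl(Y_{(n-k)}=Y_{(n)}\bigr)-t_n\to0 .
\end{equation}
Consequently, Theorems \ref{optimal}, \ref{rigid} and \ref{range} hold for ties for the fullest box within this class of models.
\end{theorem}

Statements like \eqref{merge} are familiar; see \cite[Section 19]{J}, and \cite{O} for the multinomial case. A short proof is included for completeness.

\section{The independent case}
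Let $\Psi(a)=(1-e^{-a})^k$ for $a\in[0,\infty]$, and $\Psi(a)=0$ for $a<0$. Its density $\psi$, taken to be zero on $(-\infty,0]$, is log-concave. To a closed set $S\subset\R$ associate the sawtooth function
\[
f_S(x)=\Psi\bigl(x-\sup(S\cap(-\infty,x])\bigr).
\]
For $h>0$ and $c>-h$, put
\[
f_{h,c}(x)=\Psi\bigl(c+x-h\lfloor x/h\rfloor\bigr),\qquad f_h=f_{h,0}=f_{h\Z}.
\]
For bounded measurable $d$, define
\[
T_md(x)=\int_\R g_m(t)\,d(x+t)\,dt,\qquad g_m(t)=\frac{e^{mt-e^t}}{(m-1)!},\qquad T=T_{k+1}.
\]
The adjoint $T^*$ is obtained by replacing $x+t$ with $x-t$.

Take independent uniform variables $U_i$ on $(0,1)$, and set $X_i=j$ when $\F(j)\le U_i<\F(j-1)$. Let $S_F=\{\ln\F(j):j\ge0\}$. Given that the $(k+1)$-th smallest of the $U_i$'s is $e^x$, the $k$ smaller ones form a uniform sample from $(0,e^x)$, and the top $k+1$ scores agree with probability $f_{S_F}(x)$. Now $nU_{(k+1)}$ converges in total variation to a gamma variable whose logarithm has density $g_{k+1}$. Therefore
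\begin{equation}\label{repr}
t_n=Tf_{S_F}(-\ln n)+o(1).
\end{equation}
Since $Tf_{S_F}$ is Lipschitz, $\Lambda(F)$ is the interval of its limit points at $-\infty$. The same conditioning, applied to the first $k+1$ points of a Poisson process of rate $e^{-x}$, gives
\begin{equation}\label{profiles}
Tf_h(x)=\Phi_\gamma(e^{-x})\quad\text{for }h=\ln(1/\gamma),\qquad Tf_{\{0\}}(x)=\Phi_0(e^{-x}).
\end{equation}

For an $L$-periodic function $d$, let $V(d)$ be the number of its sign changes on $\R/L\Z$. This is the supremum of the even numbers $2r$ such that $d$ has strictly alternating signs at some points $x_1<\dots<x_{2r}<x_1+L$. If $d$ is analytic and not identically zero, let $Z(d)\ge V(d)$ be the number of its zeros in a period, counted with multiplicity. The following variation diminishing property is classical \cite{MSW}.

\begin{lemma}\label{vd}
Let $d$ be bounded, measurable, $L$-periodic and not almost everywhere zero. Then $Td$ and $T^*d$ are analytic and not identically zero, and
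\[
Z(Td)\le V(d),\qquad Z(T^*d)\le V(d).
\]
In applying these bounds, $d$ may first be modified on a null set.
\end{lemma}

\begin{proof}
By reflection it suffices to consider $T_m$. Up to an exponential factor, $T_md$ is a Laplace transform evaluated at $e^{-x}$, so it is analytic. It is not zero, because the Fourier transform $\Gamma(m+i\xi)/\Gamma(m)$ of $g_m$ never vanishes. Differentiation gives
\begin{equation}\label{rolle}
\bigl(e^{mx}T_md\bigr)'=me^{mx}\,T_{m+1}d .
\end{equation}
Hence $T_m=M_mT_{m+1}$, where $M_md(x)=me^{-mx}\int_{-\infty}^xe^{mt}d(t)\,dt$. Between a negative value of $M_md$ and a later positive one, $d$ must take a positive value, and similarly with the signs reversed. So $V(M_md)\le V(d)$.

The operators commute, so $T_md=T_ld_l$ for $l>m$, with $d_l=M_m\cdots M_{l-1}d$. The $d_l$ are uniformly Lipschitz, and $g_l(\cdot+\ln l)$ is an approximate identity. Thus $d_l(\cdot+\ln l)\to T_md$ uniformly, and $V(T_md)\le V(d)$ for all $m$.

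Assume $V(d)<\infty$. By \eqref{rolle}, $T_{m+1}d$ changes sign strictly between any two consecutive zeros of $T_md$, and vanishes to order $p-1$ where $T_md$ vanishes to order $p\ge1$. So $Z(T_md)$ is nondecreasing in $m$. The number of distinct zeros is also nondecreasing, is at most $V(d)$, and increases strictly whenever there is a multiple zero. For large $l$ all zeros of $T_ld$ are therefore simple, and $Z(T_md)\le Z(T_ld)=V(T_ld)\le V(d)$.
\end{proof}

In particular $Tf_h$ is not constant, so $A(\gamma)<B(\gamma)$ for $\gamma<1$.

\subsection{Proof of Theorem \ref{optimal}}
The main step is the periodic version of the theorem.

\begin{proposition}\label{periodic}
Let $S$ be an $L$-periodic set with $N\ge1$ points in each period, and let $h=L/N$. For every real $y$,
\[
\int_0^L(Tf_S-y)_+\ \ge\ \int_0^L(Tf_h-y)_+ .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a larger class.} Let $\rho\in(0,1)$ be the mean of $f_S$. Let $\mathcal A$ consist of the functions of mean $\rho$ which have the form
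\begin{equation}\label{pieces}
f(x)=\Psi(x-u_j)\quad\text{for }s_j\le x<s_{j+1},\quad j\in\Z,
\end{equation}
where $(s_j)$ and $(u_j)$ are nondecreasing, $s_{j+N}=s_j+L$ and $u_{j+N}=u_j+L$. It contains $f_S$, and it contains $f_{h,c}$ for exactly one $c$. Since $\Delta\mapsto\int_0^\Delta\Psi$ is convex, $\rho$ is at least the mean of $f_h$. Hence $c\ge0$ and $f_{h,c}\ge f_h$. It is thus enough to show that $f_{h,c}$ minimizes
\[
J_y(f)=\int_0^L(Tf-y)_+
\]
over $\mathcal A$.

If $s_0=0$, the condition on the mean confines the parameters to a compact set. So $J_y$ has a minimizer, and the values
\[
y_*=\max_{f\in\mathcal A}\min Tf,\qquad y^*=\min_{f\in\mathcal A}\max Tf
\]
are attained. By Lemma \ref{vd} no $Tf$ is constant, so $0\le y_*<\rho<y^*\le1$.

It suffices to treat $y\in(y_*,y^*)$. Indeed, $f_{h,c}$ is then a minimizer at the two endpoints as well, by continuity. The minima there are $L(\rho-y_*)$ and $0$, which forces $y_*\le Tf_{h,c}\le y^*$. For the remaining $y$ one gets $J_y(f_{h,c})=L(\rho-y)_+$, which is minimal by Jensen's inequality.

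Fix $y\in(y_*,y^*)$ and a minimizer $f$. Notice that $Tf-y$ takes both signs.

\smallskip
\emph{Step 2: first order conditions.} Discard the empty pieces in \eqref{pieces}. If $f$ is continuous at $s_j$, then either $u_{j-1}=u_j$ or $s_j\le u_{j-1}$. In both cases $f=\Psi(\cdot-u_j)$ on the two adjacent pieces, which can be merged. This leaves $\nu$ pieces in each period, where $1\le\nu\le N$, with $f(s_j-)>f(s_j)$ for all $j$. In particular $u_j<u_{j+1}$ and $u_j<s_{j+1}$, and the $2\nu$ parameters can be varied freely, subject to the condition on the mean.

The level set $\{Tf=y\}$ is finite in each period, also for nearby parameters, so $J_y$ is continuously differentiable in the parameters. The mean has a nonzero derivative in $s_0$. Let $E=\{Tf>y\}$. There is a Lagrange multiplier $\ell$ such that $W=T^*(\one_E-\ell)$ satisfies
\begin{equation}\label{kkt}
W(s_j)=0,\qquad\int_{s_j}^{s_{j+1}}W(x)\,\psi(x-u_j)\,dx=0\qquad\text{for all }j.
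\end{equation}
Since $0<T^*\one_E<1$, one has $0<\ell<1$. So $\one_E-\ell$ has the sign of $Tf-y$ almost everywhere.

By \eqref{kkt}, $W$ has a further zero $r_j$ with $\max(s_j,u_j)<r_j<s_{j+1}$. As $f$ is nondecreasing on each piece, Lemma \ref{vd} gives
\[
2\nu\le Z(W)\le V(Tf-y)\le Z(Tf-y)\le V(f-y)\le2\nu .
\]
Hence $Tf-y$ has exactly $2\nu$ zeros in a period, all simple. The zeros of $W$ are exactly the $s_j$'s and the $r_j$'s, and they are simple too. For some $\sigma=\pm1$, independent of $j$, the function $\sigma W$ is negative on $(s_j,r_j)$ and positive on $(r_j,s_{j+1})$.

\smallskip
\emph{Step 3: $\sigma=1$ and $\nu=N$.} For $a>0$ and $z=1-e^{-a}$,
\[
\frac{\Psi(a)-y}{\psi(a)}=\frac{1-y}{k}\cdot\frac{z}{1-z}-\frac yk\sum_{i=0}^{k-1}z^{-i},
\]
which is strictly increasing in $a$. So for a suitable constant $\kappa_j$, the function $f-y-\kappa_j\psi(\cdot-u_j)$ is negative on $(s_j,r_j)$ and positive on $(r_j,s_{j+1})$. Multiplying by $\sigma W$, integrating and using \eqref{kkt}, one finds $\sigma\int_0^LW(f-y)>0$. On the other hand,
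\[
\int_0^LW(f-y)=\int_0^L(\one_E-\ell)(Tf-y)>0 .
\]
Thus $\sigma=1$.

If $\nu<N$, there is room for one more piece. Replace $u_0$ by $u_0+\epsilon$ on $[r_0,s_1)$, and restore the mean by moving $s_0$, both changes being repeated periodically. For small $\epsilon>0$ the new function is in $\mathcal A$. The derivative of $J_y$ at $\epsilon=0$ is $-\int_{r_0}^{s_1}W\psi(\cdot-u_0)<0$, which contradicts minimality. So $\nu=N$.

\smallskip
\emph{Step 4: a likelihood ratio inequality.} For $x\in[s_j,s_{j+1}]$ and $v\le u_j$,
\begin{equation}\label{mlr}
\int_{s_j}^xW\psi(\cdot-v)\ \le\ 0\ \le\ \int_x^{s_{j+1}}W\psi(\cdot-u_j).
\end{equation}
The second inequality follows from \eqref{kkt}, since $W$ is first negative and then positive. For the same reason, it is enough to check the first one at $x=s_{j+1}$. By log-concavity, $\psi(\cdot-u_j)/\psi(\cdot-v)$ is nondecreasing on $(v,\infty)$. So the function
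\[
\psi(\cdot-v)-\frac{\psi(r_j-v)}{\psi(r_j-u_j)}\,\psi(\cdot-u_j)
\]
is nonnegative to the left of $r_j$ and nonpositive to its right. Its product with $W$ is nonpositive on $(s_j,s_{j+1})$, and \eqref{kkt} gives the claim.

\smallskip
\emph{Step 5: comparison with a translate.} List the zeros of $Tf-y$ in increasing order as $(z_i)_{i\in\Z}$, so that $E=\bigcup_i(z_{2i},z_{2i+1})$. Put
\[
\tau=\min\Bigl\{\min_j(s_{j+1}-s_j),\ \min_i(z_{i+1}-z_{i-1})\Bigr\},\qquad\nabla_\eta d=d-d(\cdot-\eta).
\]
If $\nabla_\tau f=0$ almost everywhere, then the set of jumps of $f$ is invariant under translation by $\tau$. In that case $\tau=h$ and $f$ is a translate of $f_{h,c}$, as desired. Suppose that this is not so.

For $0<\eta\le\tau$, consider the intervals $D_i=(z_i,z_{i+1})\cap(z_{i-1}+\eta,z_i+\eta)$. Up to a null set, $\nabla_\eta\one_E$ equals $(-1)^i$ on $D_i$ and vanishes elsewhere. Moreover, $D_i$ is nonempty exactly when $\eta<z_{i+1}-z_{i-1}$, and $\nabla_\eta Tf$ has sign $(-1)^i$ on $D_i$. Thus $\nabla_\eta Tf$ has at least $2N$ zeros in a period for every $\eta<\tau$. As $\eta\uparrow\tau$, zeros that coalesce produce a zero of at least the corresponding multiplicity, by Rolle's theorem. Therefore
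\[
V(\nabla_\tau f)\ge Z(\nabla_\tau Tf)\ge2N .
\]

Let $P_j=[s_j,s_j+\tau)$ and $Q_j=[s_j+\tau,s_{j+1})$. Then
\[
\nabla_\tau f(x)=
\begin{cases}
\Psi(x-u_j)-\Psi(x-u_{j-1}-\tau),&x\in P_j,\\
\Psi(x-u_j)-\Psi(x-u_j-\tau),&x\in Q_j .
\end{cases}
\]
This does not change sign within $P_j$, and is nonnegative on $Q_j$. For it to have $2N$ sign changes, every $Q_j$ must be nonempty and every $P_j$ must carry a negative value. Hence
\begin{equation}\label{forced}
\tau<s_{j+1}-s_j,\qquad u_{j-1}+\tau<u_j\qquad\text{for all }j.
\end{equation}
By the first inequality, $\tau=z_{i+1}-z_{i-1}$ for some $i$, so one of the $D_i$'s is empty when $\eta=\tau$. It also shows that $\nabla_\tau W$ is not identically zero, because $W$ crosses zero downwards at $s_j$ but not at $s_j+\tau$. Since $\nabla_\tau W=T^*\nabla_\tau\one_E$, Lemma \ref{vd} yields
\begin{equation}\label{few}
Z(\nabla_\tau W)\le2N-2 .
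\end{equation}

On the other hand, \eqref{mlr} and \eqref{forced} give
\begin{align*}
\int_{P_j}(\nabla_\tau W)\,\psi(\cdot-u_{j-1}-\tau)
&=\int_{s_j}^{s_j+\tau}W\psi(\cdot-u_{j-1}-\tau)-\int_{s_j-\tau}^{s_j}W\psi(\cdot-u_{j-1})\le0,\\
\int_{Q_j}(\nabla_\tau W)\,\psi(\cdot-u_j)
&=\int_{s_j+\tau}^{s_{j+1}}W\psi(\cdot-u_j)-\int_{s_j}^{s_{j+1}-\tau}W\psi(\cdot-u_j+\tau)\ge0 .
\end{align*}
In both integrals on the left, the weight is positive near the right endpoint, and the analytic function $\nabla_\tau W$ vanishes on no interval. So $\nabla_\tau W$ takes a negative value in every $P_j$ and a positive value in every $Q_j$. This contradicts \eqref{few}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Let $h=\ln(1/\gamma)$ and $L=\ln n$. By \eqref{root}, $S_F$ has at most $(1+o(1))L/h$ points in $[-L,0)$. Add the point $-L$, and further points if necessary, to obtain $N$ points in $[-L,0)$ with $L/N\to h$. Let $S$ be the $L$-periodic extension of this set.

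On $[-L,0)$ one has $f_S\le f_{S_F}$. Hence, for $x\in[-L,0)$,
\[
Tf_S(x)\le Tf_{S_F}(x)+\int_{\{t:\,x+t\notin[-L,0)\}}g_{k+1}(t)\,dt .
\]
The integral of the last term over $x$ is at most $\int|t|g_{k+1}(t)\,dt<\infty$. Proposition \ref{periodic} now gives
\[
\frac1L\int_{-L}^0(Tf_{S_F}-y)_+\ \ge\ \frac1L\int_0^L(Tf_{L/N}-y)_+-O\Bigl(\frac1L\Bigr),
\]
and the right side tends to $\frac1h\int_0^h(Tf_h-y)_+$. By \eqref{repr} and \eqref{profiles}, this is \eqref{convex} for $\Theta=(\cdot-y)_+$. Any admissible $\Theta$ is, up to a constant, a uniform limit of positive combinations of such functions. Taking $y<B(\gamma)$ shows that $t_n>y$ infinitely often. The geometric law attains both bounds because $t_n=\Phi_\gamma(n)+o(1)$.
\end{proof}

\subsection{Proof of Theorems \ref{rigid} and \ref{range}}
For $s\ge0$ and $y\in[0,1]$, let
\[
G_s(y)=\bigl(1-e^{-s}+e^{-s}y^{1/k}\bigr)^k,
\]
so that $G_s(\Psi(a))=\Psi(a+s)$ for $a\ge0$. These maps form a semigroup. They are increasing, and the binomial expansion shows that they are concave. Define
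\[
\mathcal C=\bigl\{f:\R\to[0,1]\ :\ f(x+s)\le G_s(f(x))\text{ for all }x\in\R,\ s\ge0\bigr\}.
\]
This class contains the constants in $[0,1]$ and every $f_S$. It is closed under translations, under minima and, by concavity, under countable convex combinations. The defining inequality need only be checked for $s\le1$.

In the next three lemmas, $\gamma\in(0,1)$ is fixed, $h=\ln(1/\gamma)$, $A=A(\gamma)$ and $B=B(\gamma)$.

\begin{lemma}\label{approx}
Let $f\in\mathcal C$ satisfy $a\le Tf\le b$, where $0\le a<b\le1$. Given $\epsilon\in(0,1)$ and $R>0$, there are an integer $N$ and an $Nh$-periodic $\hat f\in\mathcal C$ such that $a<T\hat f<b$ everywhere, while $|\hat f-f|\le\epsilon$ and $|T\hat f-Tf|\le2\epsilon$ on $[-R,R]$.
\end{lemma}

\begin{proof}
Let $y=(a+b)/2$. Take a compactly supported, $\delta$-Lipschitz function $\chi$ with values in $[0,1-\epsilon]$, equal to $1-\epsilon$ on $[-R,R]$. Put $\tilde f=\chi f+(1-\chi)y$. By concavity,
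\begin{align*}
\tilde f(x+s)&\le\chi(x)G_s(f(x))+(1-\chi(x))y+\delta s\\
&\le G_s(\tilde f(x))-\epsilon\bigl(G_s(y)-y\bigr)+\delta s .
\end{align*}
As $(G_s(y)-y)/s$ is bounded away from zero for $0<s\le1$, one has $\tilde f\in\mathcal C$ for small $\delta$. Moreover $T\tilde f=\chi Tf+(1-\chi)y+O(\delta)$ uniformly, so for small $\delta$ the range of $T\tilde f$ lies in a compact subset of $(a,b)$.

The function $\tilde f$ equals $y$ outside a compact set. Let $\hat f$ be the periodic extension of its restriction to $[-Nh/2,Nh/2)$. For large $N$ this is in $\mathcal C$, and $T\hat f-T\tilde f\to0$ uniformly on that interval as $N\to\infty$.
\end{proof}

By Lemma \ref{vd}, each of $Tf_h-A$ and $Tf_h-B$ has at most two zeros in a period of length $h$, counted with multiplicity. So $Tf_h$ takes each of the values $A$ and $B$ exactly once per period. Let $h_1$ be the distance from a minimum point to the next maximum point, and let $h_2=h-h_1$.

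\begin{lemma}\label{compare}
Let $f\in\mathcal C$ satisfy $A\le Tf\le B$.
\begin{enumerate}
\item If $f$ has a zero, then $\inf Tf=A$ or $\sup Tf=B$.
\item If $Tf(x)=A$ and $Tf(x')=B$, then $x\notin(x'-h_1,x'+h_2)$.
\item If $f=f_S$, then $S$ meets every closed interval of length $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat f\in\mathcal C$ be $Nh$-periodic, let $c\ge0$, and put $d=\hat f-f_{h,c}$. Within a cell $[jh,(j+1)h)$, the function $f_{h,c}$ satisfies the inequality defining $\mathcal C$ with equality. So once $d$ is nonpositive, it stays nonpositive until the end of the cell. An alternating sequence therefore has at most one point of each sign in each cell, and $V(d)\le2N$.

If $T\hat f$ lies strictly between the extreme values of $Tf_{h,c}$, then $Td$ is positive at the minimum points of $Tf_{h,c}$ and negative at its maximum points. In that case Lemma \ref{vd} implies that
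\begin{equation}\label{count}
V(Td)=2N,\qquad\text{and $d$ takes both signs on $[0,h)$.}
\end{equation}
Each part is proved by contradicting \eqref{count}. The function $\hat f$ is given by Lemma \ref{approx}, with $R$ large and $\epsilon$ small.

(1) Suppose that $f(0)=0$, $\inf Tf>A$ and $\sup Tf<B$. For small $c>0$, the range $[a,b]$ of $Tf_{h,c}$ still contains that of $Tf$. If $\epsilon\le\Psi(c)$, then $d(0)\le0$, and so $d\le0$ on $[0,h)$.

(2) Take $c=0$ and $[a,b]=[A,B]$. If $x'-h_1<x<x'$, translate $f$ so that $x$ and $x'$ lie strictly between a minimum point of $Tf_h$ and the next maximum point. At these four points, in increasing order, $Td$ has signs $+,-,+,-$. Hence $V(Td)\ge2N+2$. If $x'<x<x'+h_2$, use a maximum point and the next minimum point instead.

(3) Take $c=0$ and $[a,b]=[A,B]$ again. If the closed set $S$ misses $[0,h]$, then $f_S\ge\Psi(\cdot+\delta)$ on $[0,h]$ for some $\delta>0$. Hence $d>0$ on $[0,h)$.
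\end{proof}

The convexity of $\mathcal C$ turns part (1) into a much stronger statement.

\begin{lemma}\label{contact}
Let $\mathcal E=\{f\in\mathcal C:f(0)=0,\ A\le Tf\le B\}$. There are $\alpha,\beta\in\R$ such that $Tf(\alpha)=A$ and $Tf(\beta)=B$ for every $f\in\mathcal E$.
\end{lemma}

\begin{proof}
Let $y=(A+B)/2$. We first construct $w_1,w_2\in\mathcal C$, vanishing at $0$ and equal to $y$ outside a compact set, with
\[
\sup Tw_1<B,\qquad\inf Tw_2>A .
\]
One can take $w_1=\min(f_{\{0\}},y)$. Next, let $e_R(x)=G_{x+R}(y)$ for $|x|<R$ and $e_R(x)=y$ elsewhere. Then $e_R\in\mathcal C$, $e_R\ge y$, and $e_R\to1$ pointwise as $R\to\infty$. For $w_2=\min(f_{\{0\}},e_R)$,
\[
Tw_2\ge Tf_{\{0\}}+Te_R-1 .
\]
Since $Tf_{\{0\}}\to1$ at $\pm\infty$, the right side exceeds $(A+y)/2$ outside a compact set independent of $R$. On that set it converges uniformly to $Tf_{\{0\}}$, and $Tf_{\{0\}}>Tf_h\ge A$. So any large $R$ will do.

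Let $f\in\mathcal E$, and suppose that $Tf>A$ everywhere. The function $f_\epsilon=(1-\epsilon)f+\epsilon w_1$ is in $\mathcal C$, vanishes at $0$, and has $\sup Tf_\epsilon<B$. Outside a compact set $Tw_1\ge(A+y)/2$, while on that set $Tf$ is bounded away from $A$. So $\inf Tf_\epsilon>A$ for small $\epsilon>0$, contrary to Lemma \ref{compare}(1). Thus $Tf$ attains the value $A$. The same argument with $w_2$ shows that it attains $B$.

If there were no common point $\alpha$, the open sets $\{Tf>A\}$, $f\in\mathcal E$, would cover $\R$. Countably many of them, corresponding to $f^{(1)},f^{(2)},\dots$, would suffice. Then $f=\sum_i2^{-i}f^{(i)}$ would be an element of $\mathcal E$ with $Tf>A$ everywhere, which was just excluded. The point $\beta$ is found in the same way.
\end{proof}

\begin{proposition}\label{lattice}
Let $S\subset\R$ be closed, and suppose that $Tf_S$ takes its values in $I_\gamma$.
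\begin{itemize}
\item If $\gamma=0$, then $S$ has at most one point.
\item If $\gamma\in(0,1)$, then $S$ is a translate of $h\Z$, where $h=\ln(1/\gamma)$.
\item If $\gamma=1$, then $S=\R$.
\end{itemize}
\end{proposition}

\begin{proof}
If $S$ contains $s$ and another point, then $Tf_S<Tf_{\{s\}}$ everywhere, and the latter function attains the value $A(0)$. This settles the case $\gamma=0$. If $S\ne\R$, then $Tf_S>0$, which settles the case $\gamma=1$.

Let $\gamma\in(0,1)$. For every $s\in S$, the function $f_S(s+\cdot)$ belongs to $\mathcal E$. By Lemma \ref{contact}, $Tf_S=A$ on $S+\alpha$ and $Tf_S=B$ on $S+\beta$. By Lemma \ref{compare}(2), each of the intervals
\[
(s+\beta-h_1,\ s+\beta+h_2),\qquad s\in S,
\]
misses $S+\alpha$. These intervals have length $h$, so by Lemma \ref{compare}(3) they are connected components of the complement of $S+\alpha$. They are distinct, hence disjoint. Therefore distinct points of $S$ are at distance at least $h$, and Lemma \ref{compare}(3) shows that $S$ is a translate of $h\Z$.
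\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Every sequence of closed sets $S_m\subset\R$ has a subsequence which converges, in the sense of Kuratowski, to a closed and possibly empty set $S$. Along it, $f_{S_m}\to f_S$ except perhaps at the right endpoints of the gaps of $S$, and so $Tf_{S_m}\to Tf_S$ pointwise. Let $\mathcal L$ be the family of all limits of $S_F-x_m$ with $x_m\to-\infty$. By \eqref{repr},
\begin{equation}\label{union}
\Lambda(F)=\bigcup_{S\in\mathcal L}Tf_S(\R).
\end{equation}
If $F$ is of type $\gamma$, then $\mathcal L$ consists of exactly the sets listed for $\gamma$ in Proposition \ref{lattice}. In particular the type is unique, and $\Lambda(F)=I_\gamma$ by \eqref{profiles}.

Conversely, suppose that $\Lambda(F)\subset I_\gamma$. Proposition \ref{lattice} applies to every $S\in\mathcal L$. Let $\Delta_j=\ln(\F(j-1)/\F(j))$ and $h=\ln(1/\gamma)\in[0,\infty]$. Any nonzero limit point of $\Delta_j$ is the length of a gap of some member of $\mathcal L$, so it equals $h$. If $\gamma=1$, this gives \eqref{type} with $v_i=i$.

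If $\gamma<1$, let $v_1<v_2<\cdots$ be the indices with $\Delta_j>\min(h,1)/2$. Along the other indices, $\Delta_j\to0$. No member of $\mathcal L$ contains an interval, and $\sum\Delta_j=\infty$. Hence there are infinitely many $v_i$'s, and
\[
\Delta_{v_i}\to h,\qquad\sum_{v_i<j<v_{i+1}}\Delta_j\to0 .
\]
This is \eqref{type}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
As $e^{-h}\to\gamma\in[0,1]$, the limits of translates of $h\Z$ are exactly the sets listed for $\gamma$ in Proposition \ref{lattice}. This gives the continuity of $A$ and $B$.

If $I_{\gamma'}\subset I_\gamma$, then Theorem \ref{rigid}, applied to a distribution of type $\gamma'$, shows that $\gamma'=\gamma$. Two intervals with the same left endpoint, or the same right endpoint, are nested. So $A$ and $B$ are injective. Since they vanish at $1$, they are strictly decreasing, and $B$ maps $[0,1]$ onto itself.

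Let $\Lambda(F)=[a,b]$ and $\gamma=B^{-1}(b)$. If $a>A(\gamma)$, then $\Lambda(F)$ is a proper subset of $I_\gamma$, contrary to Theorem \ref{rigid}. So $a\le A(\gamma)$, and $I_\gamma\subset[a,b]$.

Conversely, let $I_\gamma\subset[a,b]$. Choose $\gamma_1\le\gamma\le\gamma_2$ with $B(\gamma_1)=b$ and $A(\gamma_2)=a$. Take numbers $\Delta_j\ge(j+1)^{-1/2}$ such that $\Delta_{j+1}-\Delta_j\to0$ and the limit points of $e^{-\Delta_j}$ fill $[\gamma_1,\gamma_2]$. Set $\F(j)=\exp(-\Delta_0-\dots-\Delta_j)$. All masses are positive and all moments are finite.

If $e^{-\Delta_j}\to\gamma'$ along a subsequence, then the limits of $S_F$ seen from the corresponding gaps are the sets listed for $\gamma'$ in Proposition \ref{lattice}. For $\gamma'=1$, note that the gaps need a distance tending to infinity to grow from $\delta/2$ to $\delta$, for any fixed $\delta>0$. By \eqref{union},
\[
\Lambda(F)=\bigcup_{\gamma_1\le\gamma'\le\gamma_2}I_{\gamma'}=[a,b].\qedhere
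\]
\end{proof}

\subsection{Some examples}
The Poisson distribution is of type $0$, the negative binomial with masses proportional to $\binom{j+r-1}{j}p^j$ is of type $p$, and regularly varying tails are of type $1$. All of them have minimal ranges.

The subsequence in \eqref{type} cannot be dispensed with. Take masses proportional to $2^{-i}$ at $2i$ and to $4^{-i}$ at $2i+1$. Then $\Lambda(F)=I_{1/2}$, although $\F(j+1)/\F(j)$ has the two limit points $1/2$ and $1$. If instead this ratio alternates between two different values in $(0,1)$, then $F$ has no type, and $\Lambda(F)$ strictly contains some $I_\gamma$.

\section{The dependent case}
As in \cite{O}, the argument combines Bayes' formula with the local central limit theorem.

\begin{proof}[Proof of Theorem \ref{alloc}]
Build the $X_i$'s from uniform variables $U_i$ as before. Fix $C>0$, and let $\xi_n$ be the set of those $U_i$'s that are smaller than $C/n$. By the Cauchy--Schwarz inequality,
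\[
\mathbb E[X_1;U_1<C/n]\le(C/n)^{1/2}\,\mathbb E[X_1^2;U_1<C/n]^{1/2}=o(n^{-1/2}).
\]
So the scores coming from $\xi_n$ add up to $o(\sqrt n)$ in probability, and $|\xi_n|$ is tight. Given $\xi_n$, the other scores are i.i.d., with the law $F_n$ of $X_1$ given $U_1\ge C/n$. This law has mean $\mu+o(n^{-1/2})$, and its variance tends to the variance $\sigma^2$ of $F$.

The laws $F_n$ converge to $F$ in total variation and are uniformly square integrable. Hence their centered characteristic functions $\varphi_n$ satisfy $\varphi_n(t/\sqrt n)^n\to e^{-\sigma^2t^2/2}$. By aperiodicity, they also satisfy $|\varphi_n(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$, for some $c>0$ and all large $n$. Fourier inversion then gives, in probability,
\[
\sqrt{2\pi n\sigma^2}\ \PP\Bigl(\sum X_i=b_n\Bigm|\xi_n\Bigr)-\exp\Bigl(-\frac{(b_n-n\mu)^2}{2n\sigma^2}\Bigr)\to0 ,
\]
and the same holds without conditioning. The exponential is bounded away from zero. Therefore
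\[
\frac{\PP(\sum X_i=b_n\mid\xi_n)}{\PP(\sum X_i=b_n)}\to1
\]
in probability, and also in $L^1$, since the ratio is nonnegative with mean one.

By Bayes' formula, conditioning on the sum changes the law of $\xi_n$ by $o(1)$ in total variation. On the event $|\xi_n|>k$, the top $k+1$ scores are determined by $\xi_n$. Hence the upper limit of the absolute value in \eqref{merge} is at most $\PP(\mathrm{Poi}(C)\le k)$, and it remains to let $C\to\infty$. The distributions constructed for Theorem \ref{range} satisfy the present assumptions, so the last assertion follows.
\end{proof}

For example, consider $\lambda n+O(\sqrt n)$ balls in $n$ boxes, with $\lambda>0$ fixed. The multinomial allocation has range $I_0$, and its Dirichlet mixture with parameter $r$ has range $I_{\lambda/(\lambda+r)}$. These are the two models studied in \cite{O}. By Theorem \ref{alloc}, every other model in the class either has a vanishing probability of $k$ ties, or sweeps the whole range of one of these.

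\section{Numerical results and applications}
\subsection{The size of the smallest oscillation}
Take $k=1$ and $h=\ln(1/\gamma)$. Poisson summation gives the well-known expansion
\[
1-\Phi_\gamma(\theta)=\frac{1-\gamma}{h}\sum_{l\in\Z}\Gamma\Bigl(1+\frac{2\pi il}{h}\Bigr)\theta^{-2\pi il/h},\qquad|\Gamma(1+iy)|^2=\frac{\pi y}{\sinh\pi y}.
\]
Its first terms give the following approximate values.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
$\gamma$ & mean of $\Phi_\gamma$ & $B(\gamma)-A(\gamma)$\\ \hline
$0.1$ & $0.6091$ & $8.9\times10^{-2}$\\ \hline
$0.25$ & $0.4590$ & $9.3\times10^{-3}$\\ \hline
$0.5$ & $0.2787$ & $1.4\times10^{-5}$\\ \hline
$0.75$ & $0.1310$ & $5.1\times10^{-14}$\\ \hline
$0.9$ & $0.0509$ & $1.5\times10^{-39}$\\ \hline
\end{tabular}
\end{center}

As $h\to0$, the terms $l=\pm1$ give $B(\gamma)-A(\gamma)\sim8\pi h^{-1/2}e^{-\pi^2/h}$. Also, $b=B(\gamma)$ equals $h/2-h^2/6+O(h^3)$, so that $1/h=1/(2b)-1/3+O(b)$. By Theorem \ref{range}, among all distributions with $\limsup t_n=b$,
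\[
\min\bigl(\limsup t_n-\liminf t_n\bigr)\ \sim\ 4\sqrt2\,\pi\,e^{\pi^2/3}\,b^{-1/2}\,e^{-\pi^2/(2b)},\qquad b\downarrow0 .
\]
This is the sharp quantitative form of the fact that $t_n$ cannot converge to a positive limit.

\subsection{Electing a leader}
An unknown number $n$ of players toss coins in rounds. A player leaves at the first tail, and those who stay longest are elected. The election fails if more than one player is elected. If the bias of the coin may depend on the round, then the number of rounds survived by a player can be given any distribution $F$.

With a fair coin, the election lasts about $\log_2n$ rounds, and the limit points of the failure probability fill
\[
I_{1/2}\approx[0.2786453,\ 0.2786596].
\]
By Theorem \ref{optimal}, no schedule of biases that finishes within $(1+o(1))\log_2n$ rounds with high probability has a smaller upper limit. By Theorem \ref{rigid}, any schedule whose limit points all lie in $I_{1/2}$ is asymptotically the fair coin, apart from stretches of rounds in which almost nobody leaves. Both statements remain true, with the corresponding interval, if up to $k$ leaders are tolerated.

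\end{document}
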